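# Unbiased Estimating Equation on Linked Inverse Divergences and Their Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi and Watanabe proved that the $f$-separable loss built on a sum of inverse divergences needs no bias correction under inverse Gaussian type models. This paper determines, in every dimension, all Bregman divergences with a nondegenerate power singularity that share this property. They form one explicit family, in which the coordinates are divided into blocks of size one or three and the blocks are linked by affine functions. Each divergence in the family determines the base measure of its model. For all of these models, the necessary and sufficient condition on $f$ is the finiteness of one single integral.

## I. Introduction

A robust estimator gives small weights to observations far from the fitted model. Weighting usually makes the estimating equation biased, and the term that corrects the bias is seldom available in closed form. When this term vanishes, the equation is also normalized, which helps to keep the latent bias small under heavy contamination [3].

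For losses of the form $f(d_\phi)$, where $d_\phi$ is a Bregman divergence, Kobayashi and Watanabe studied several cases in which the term vanishes [1], [2]. The main theorems of [1] concern the inverse divergence, generated by $\lambda/x$, and its sum over coordinates. That paper leaves open which other combinations of divergence and model behave in this way.

This paper answers the question for all generators with a nondegenerate power singularity and all models with a fixed base measure. Theorem 1 extends the theorems of [1] to a nonseparable family that includes an exceptional interaction among three coordinates. Theorem 2, the main result, shows that there are no further cases. It assumes no parametric form for the generator or the base measure, and no smoothness of the generator beyond differentiability.

## II. $f$-Separable Bregman Distortion Measures

### A. Setting and loss function

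Let $\chi\subset\mathbb R^d$ be open and convex. We call $\phi:\chi\to\mathbb R$ a *barrier* if it is differentiable, strictly convex, and tends to $\infty$ at every boundary point. Put
$$d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle .$$
The balls $\mathcal B(\theta,t)=\{x:d_\phi(x,\theta)\le t\}$ are compact. The convex conjugate $\kappa$ of $\phi$ is $C^1$ on the open convex set $\nabla\phi(\chi)$, and $\nabla\kappa=(\nabla\phi)^{-1}$ [11, §26]. We write $\phi''$ for the Hessian and $r_\phi=\sqrt{\det\phi''}$ when they exist. The volume of the Euclidean unit ball is $\omega_d$.

For a differentiable nondecreasing $f$, the loss $\sum_i f(d_\phi(x_i,\theta))$ gives the estimating equation $\sum_i f'(d_\phi(x_i,\theta))(x_i-\theta)=0$. It is unbiased without correction if
$$\mathbb E_\theta\big[f'(d_\phi(X,\theta))(X-\theta)\big]=0, \tag{1}$$
where, as in [1], the expectation must converge absolutely.

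### B. Correction-free combinations

We consider models proportional to $g(d_\phi(x,\theta))\,\mu(dx)$. Here $g\ge0$ is a generating function and $\mu$ is a nonzero Radon measure on $\chi$ that does not depend on $\theta$.

**Definition 1.** The pair $(\phi,\mu)$ is *correction-free* if
$$\int u(d_\phi(x,\theta))(x-\theta)\,\mu(dx)=0\qquad\text{for all }\theta\in\chi,\ u\in C_c[0,\infty).$$

This property follows as soon as (1) holds for one positive continuous $g$, all $\theta$, and all $f$ with $f'\in C_c[0,\infty)$.

**Lemma 1.** For a barrier $\phi$, the pair $(\phi,\mu)$ is correction-free if and only if $\mu(\mathcal B(\theta,t))$ is independent of $\theta$ for every $t$.

*Proof.* With $\xi=\nabla\phi(\theta)$ we have $d_\phi=\phi(x)-\langle\xi,x\rangle+\kappa(\xi)$. For $U\in C^1_c[0,\infty)$,
$$\nabla_\xi\int U(d_\phi)\,d\mu=-\int U'(d_\phi)(x-\theta)\,d\mu .$$
Every $u\in C_c[0,\infty)$ is such a $U'$, and the integrals of the functions $U$ determine the image of $\mu$ under $d_\phi(\cdot,\theta)$. $\square$

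### C. Existing results

Theorems 1 and 2 of [1] treat $\phi=\sum_j\lambda_j/x_j$ with $\mu(dx)=\prod_jx_j^{-3/2}dx$. The resulting models are the inverse Gaussian type (IGT) distribution and its multivariate version (MIGT). For $d\ge2$, the condition on $f$ given there is a double integral. The Mahalanobis and Itakura–Saito cases appear in [2].

Lemma 1 connects the problem with exact saddlepoint approximations. In one dimension these occur only for the Gaussian, gamma and inverse Gaussian families [4], [5]; see also [6]. In higher dimensions, examples arise by combining these families through regression structures [7], and from the multivariate Kemperman formula of Chaumont and Marolleau [8]. For exponential $g$ and blocks of size one, the density (4) below is a Brownian instance of that formula, and we do not claim it as new.

Harremoës [9] points out the difficulty of a classification for $d\ge2$. Kontsevich and Odesskii [10] study a more general formal problem, with many examples, a classification in one variable, and partial results in two. We use their formal Fourier duality. To our knowledge, neither the blocks of size three nor the classification below has appeared before.

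## III. Model and Condition under Linked Inverse Divergence

Let $\mathcal P$ be a partition of $\{1,\dots,d\}$ into blocks of **size one or three**. For $\lambda\in\mathbb R_{++}^d$ and vectors $b_S\in\mathbb R_+^d$, $S\in\mathcal P$, put
$$\alpha_S(x)=\sum_{j\in S}\frac{\lambda_j}{x_j},\qquad \ell_S(x)=1+\langle b_S,x\rangle .$$
Let $c_S=0$ if $|S|=1$, and let
$$c_S\ge-\Big(\sum_{j\in S}\sqrt{\lambda_jb_{Sj}}\Big)^4\qquad\text{if }|S|=3. \tag{2}$$

**Definition 2 (Linked inverse divergence).** The linked inverse divergence on $\mathbb R^d_{++}$ is generated by
$$\phi(x)=\sum_{S\in\mathcal P}\Big[\ell_S(x)^2\alpha_S(x)-\frac{c_S}{\alpha_S(x)}\Big]. \tag{3}$$
Explicitly,
$$d_\phi(x,\theta)=\sum_{S\in\mathcal P}\sum_{j\in S}\lambda_jx_j\bigg[\Big(\frac{\ell_S(x)}{x_j}-\frac{\ell_S(\theta)}{\theta_j}\Big)^2+c_S\Big(\frac1{x_j\alpha_S(x)}-\frac1{\theta_j\alpha_S(\theta)}\Big)^2\bigg].$$

Write $x_T$ for the part of $x$ with coordinates in $T$, padded with zeros when needed, and put
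$$\Delta(x)=\det\big(\ell_S(x)\delta_{ST}-\langle b_S,x_T\rangle\big)_{S,T\in\mathcal P}.$$
This matrix is strictly diagonally dominant with positive diagonal, so $\Delta>0$.

**Definition 3 (Linked IGT distribution).** For $\theta\in\mathbb R^d_{++}$, the linked IGT density is
$$p(x|\theta)=\frac{w(x)}{C_g}\,g(d_\phi(x,\theta)), \tag{4}$$
where
$$w(x)=\Delta(x)\prod_{j=1}^d\sqrt{\frac{\lambda_j}{x_j^3}}\ \prod_{|S|=3}\Big(\ell_S^2+\frac{c_S}{\alpha_S^2}\Big),\qquad C_g=\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty g(t)t^{d/2-1}dt .$$

Setting all $b_S$ and $c_S$ to zero gives the IGT and MIGT distributions.

**Assumption 1.** $0<C_g<\infty$.

**Theorem 1.** The function (3) is a barrier, and $(\phi,w\,dx)$ is correction-free. Under Assumption 1, (4) is a probability density, and (1) holds if and only if
$$\int_0^\infty g(t)f'(t)\frac{t^{(d-1)/2}}{\sqrt{1+t}}\,dt<\infty. \tag{5}$$

*Proof.* By rescaling the coordinates, take $\lambda_j=1$. Then $\phi=\sum_S\ell_S\psi_S(x_S/\ell_S)$ with $\psi_S=\alpha_S-c_S/\alpha_S$.

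By Lemmas 2 and 3 in Appendix A, $\phi''$ is positive definite exactly where $(\ell_S\alpha_S)^2>-c_S$ for all $S$. By the Cauchy–Schwarz inequality, $\inf\ell_S\alpha_S=(\sum_{j\in S}\sqrt{b_{Sj}})^2$, and the infimum is not attained. Thus (2) is equivalent to $\phi''>0$ everywhere. Since $\ell_S\ge1$ and $1/\alpha_S$ is bounded on bounded sets, $\phi$ is a barrier.

The same lemmas give $r_\phi=2^{d/2}w$ and show that the Laplace expansion of $\int e^{-\tau d_\phi}w\,dx$ at $\theta$ has only its leading term.

In polar coordinates around $\theta$, the function $u=\sqrt{d_\phi}$ is analytic, including at radius zero. It has a positive radial derivative and increases to $\infty$ on each ray. Hence $\int_{\mathcal B(\theta,u^2)}w\,dx$ is analytic in $u\in[0,\infty)$. By Watson's lemma its Taylor series at zero is $\omega_du^d$. Therefore
$$\int_{\mathcal B(\theta,t)}w\,dx=\omega_dt^{d/2}\qquad(t\ge0).$$
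This proves the normalization, and Lemma 1 shows that the pair is correction-free.

Consequently, the conditional law of $w\,dx$ on each level set $\{d_\phi=t\}$ has mean $\theta$. Let $m(t)$ be the mean of $\|x-\theta\|_1$ under this law. For $t\le1$ we have $m(t)\asymp\sqrt t$. For $t\ge1$ the level sets stay away from $\theta$, so $m$ is bounded below, while positivity of $x$ gives $m(t)\le2\|\theta\|_1$.

The absolute moment in (1) is a constant multiple of $\int gf'\,m\,t^{d/2-1}dt$, so it is finite exactly under (5). When it is finite, conditioning on $d_\phi$ gives (1). $\square$

Taking $f'=1$ gives the following corollary.

**Corollary 1.** Under Assumption 1, the linked IGT distribution has mean $\theta$, whatever the generating function. For $g(t)=e^{-t/2}$ it is an exponential family, and $d_\phi(X,\theta)$ is chi-squared with $d$ degrees of freedom.

For $d=1$, (5) is the condition of [1, Theorem 1]. For $d\ge2$ it is equivalent to the double integral of [1, Theorem 2], because
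$$\int_0^t s^{(d-3)/2}(1+t-s)^{-1/2}ds\asymp t^{(d-1)/2}(1+t)^{-1/2}.$$

## IV. Classification in Arbitrary Dimension

### A. Generators with a power singularity

The next assumption concerns the behavior of a barrier at a single boundary point, placed at the origin.

**Assumption 2.** We have $0\in\partial\chi$, and the cone $K=\bigcup_{\varepsilon>0}\varepsilon^{-1}\chi$ contains no line. For some $p>0$, the functions $\varepsilon^p\phi(\varepsilon x)$ converge pointwise on $K$, as $\varepsilon\downarrow0$, to a barrier $\alpha$ on $K$.

Every generator (3) satisfies Assumption 2 with $p=1$.

**Theorem 2.** Let $\phi$ be a barrier satisfying Assumption 2, and let $\mu$ be a nonzero Radon measure on $\chi$. Then $(\phi,\mu)$ is correction-free if and only if, after an invertible linear change of coordinates and the addition of an affine function to $\phi$:

1. $\chi=\mathbb R^d_{++}$;
2. $\phi$ is a generator (3), with blocks of size one or three, $b_S\ge0$, and $c_S$ as in (2);
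3. $\mu$ is a constant multiple of $w(x)\,dx$.

Sufficiency is Theorem 1. Necessity is proved in Appendices B and C.

**Corollary 2.** No base measure is correction-free for any of the following generators:

- $\sum_jx_j^{-p}$ with $p>0$, $p\ne1$;
- $1/(x_1\cdots x_d)$ with $d\ge2$;
- $\operatorname{tr}X^{-1}$ on positive definite matrices of size at least two.

*Proof.* All three satisfy Assumption 2. In the first two the exponent is not one, and in the third the domain is not linearly equivalent to an orthant. $\square$

### B. Discussion

The block sizes can be seen in a short calculation. A perturbation $h$ of $\sum_j1/x_j$ can preserve unbiasedness to first order only if $\Lambda h=0$, with $\Lambda$ as in (11). For a block of size $k$,
$$\Lambda(1/\alpha_S)=8(k-1)(k-3)/\alpha_S^3 .$$
For $k=1$ the perturbation is linear, so the only nontrivial case is $k=3$.

Theorem 2 does not cover logarithmic singularities such as the Itakura–Saito generator, domains containing a line, or degenerate limits $\alpha$. It also does not cover base measures that depend on $\theta$, such as that of the generalized IGT mixture in [1].

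## V. Conclusion

Among barriers with a nondegenerate power singularity, the linked inverse divergences are exactly those whose estimating equation needs no bias correction under a fixed base measure. The domain and the base measure are forced, and the permissible functions $f$ are described by (5) in every dimension. The classification without Assumption 2 is not settled here.

## Appendix A: Exact Functions

If $\phi$ is analytic and $\phi''(\theta)>0$, Laplace's method on a small neighborhood of $\theta$ gives
$$\Big(\frac\tau{2\pi}\Big)^{d/2}\int e^{-\tau d_\phi(x,\theta)}r_\phi(x)\,dx\sim1+\sum_{k\ge1}E_k[\phi](\theta)\,\tau^{-k}.$$
Each $E_k$ is a polynomial in the derivatives of $\phi$ and the entries $\phi^{ij}$ of the inverse Hessian. Expanding the integrand to second order gives, with summation over repeated indices,
$$24E_1=3\phi_{ijkl}\phi^{ij}\phi^{kl}-4\phi_{ijk}\phi_{lmn}\phi^{il}\phi^{jm}\phi^{kn}. \tag{6}$$

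We call a real or complex analytic function *exact* if all $E_k$ vanish wherever its Hessian is invertible. Exactness is preserved by affine changes of variable, addition of affine functions, and multiplication by nonzero constants. It also passes to analytic continuations and to locally uniform holomorphic limits.

We use the following duality. A function $\phi$ is exact if and only if, for every $\theta$, the Laplace expansion of
$$\int e^{-\tau(\kappa(\xi)-\langle\xi,\theta\rangle)}d\xi \tag{7}$$
at $\xi=\nabla\phi(\theta)$ has only its leading term. This is Fourier inversion for stationary phase expansions [10, Remark 1.3], applied to the dual amplitudes $r_\phi$ and $1$.

The operation in the next lemma is a block version of the one underlying the Kemperman formula [8].

**Lemma 2.** Let $\mathcal P$ be any partition, let the $b_S$ be real vectors, and put $\phi=\sum_S\ell_S\psi_S(x_S/\ell_S)$. Near a point where all $\ell_S>0$,
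$$\phi''=J^{\rm T}\operatorname{diag}(\psi_S''/\ell_S)\,J,\qquad J=I-\sum_S\frac{x_Sb_S^{\rm T}}{\ell_S},\qquad \det J=\frac{\Delta}{\prod_S\ell_S}.$$
If $\Delta\neq0$ and the $\psi_S$ are exact with positive definite Hessians, then $\phi$ is exact.

*Proof.* The formulas follow by differentiation and Sylvester's determinant identity. Let $\kappa_S$ be the conjugate of $\psi_S$, and put $\eta_S=\nabla\psi_S(x_S/\ell_S)$. Then
$$\xi=\nabla\phi=\eta-\sum_Sb_S\kappa_S(\eta_S),\qquad \kappa(\xi)=\sum_S\kappa_S(\eta_S),$$
and hence
$$\kappa(\xi)-\langle\xi,\theta\rangle=\sum_S\big[\ell_S(\theta)\kappa_S(\eta_S)-\langle\eta_S,\theta_S\rangle\big].$$

Change variables from $\xi$ to $\eta$ in (7). The Jacobian $\det(I-\sum_Sb_S\nabla\kappa_S^{\rm T})$ is affine in each $\nabla\kappa_S$ separately. Integration by parts in $\eta_S$ replaces $\nabla\kappa_S$ by the constant $\theta_S/\ell_S(\theta)$, with an exponentially small relative error. What remains is a constant times a product of integrals (7) for the $\psi_S$, each with only a leading term. $\square$

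**Lemma 3.** The function $1/x$ is exact. In three variables, let $\alpha=\sum_{j=1}^31/x_j$ and $\psi=\alpha-c/\alpha$ with $c\in\mathbb R$. Then $\psi$ is exact, and the eigenvalues of $\psi''$ relative to $\alpha''$ are $1$, $1+c/\alpha^2$, $1+c/\alpha^2$.

*Proof.* The first claim follows from
$$\int_0^\infty x^{-3/2}e^{-u/x-vx}dx=\sqrt{\pi/u}\,e^{-2\sqrt{uv}}. \tag{8}$$
The form $(1/\alpha)''$ annihilates $x$. It equals $-\alpha''/\alpha^2$ on $\nabla\alpha^\perp$, the $\alpha''$-orthogonal complement of $x$. This gives the eigenvalues and $r_\psi=2^{3/2}(1+c/\alpha^2)\prod_j x_j^{-3/2}$.

Let $c\ge0$, $s=-\nabla\psi(\theta)$ and $A=\sum_j\sqrt{s_j}$, so that $A^2=\alpha(\theta)^2+c$. By (8), the image of $e^{-\tau\langle s,x\rangle}\prod_j x_j^{-3/2}dx$ under $\alpha$ has Laplace transform $(\pi/u)^{3/2}e^{-2A\sqrt{\tau u}}$. Its density $m$ therefore satisfies $m(0)=0$ and $m'(t)=\pi t^{-1/2}e^{-\tau A^2/t}$. Integrating by parts and using (8) again,
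$$\int_0^\infty\Big(1+\frac c{t^2}\Big)e^{-\tau(t-c/t)}m(t)\,dt=\frac1\tau\int_0^\infty e^{-\tau(t-c/t)}m'(t)\,dt=\Big(\frac\pi\tau\Big)^{3/2}e^{-2\tau\sqrt{A^2-c}}.$$
Thus $\psi$ is exact for $c\ge0$. Each $E_k[\psi]$ is rational in $c$, so $\psi$ is exact for all $c$. $\square$

**Lemma 4.** Let $\phi$ be holomorphic and exact. Suppose that $\det\phi''$ is $F^m$ times a nonvanishing function, with $m\ge2$ and $dF\ne0$, and that $\phi''$ has corank one on $\Sigma=\{F=0\}$. Then through each point of $\Sigma$ passes a piece of a complex line, contained in $\Sigma$, on which $\nabla\phi$ is constant.

*Proof.* We first show that the kernel field $v$ is tangent to $\Sigma$. If it is not, choose affine coordinates $(t,y)$ centered at a transversal point with $v=\partial_t$ there, and remove the affine part of $\phi$.

The Schur complement $\sigma=\phi_{tt}-\phi_{ty}\phi_{yy}^{-1}\phi_{yt}$ is $F^m$ times a nonvanishing function. On $y=0$ it has order exactly $m$ in $t$, and $\sigma_y=O(t^{m-1})$. Also $\sigma_y=\partial_t\phi_{ty}+O(|\phi_{ty}|)$ and $\phi_{ty}(0)=0$. Comparing orders gives $\phi_{ty}(t,0)=O(t^m)$, so $\phi_{tt}(t,0)$ has order $m$. Hence
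$$\delta^{-m-2}\phi(\delta t,\delta^{1+m/2}y)\longrightarrow Ct^{m+2}+Q(y)\qquad(\delta\downarrow0),$$
with $C\ne0$ and $Q$ a nondegenerate quadratic form. By (6), $E_1$ of this limit is a nonzero multiple of $m(m+3)t^{-m-2}$, a contradiction.

The integral curves $x(s)$ of $v$ therefore lie in $\Sigma$, and $\nabla\phi$ is constant on them. The covector $\phi'''(v,v,\cdot)$ is proportional to $\nabla\det\phi''$, which vanishes on $\Sigma$ because $m\ge2$. Differentiating $\phi''\dot x=0$ now gives $\phi''\ddot x=0$. Thus $\ddot x$ is parallel to $\dot x$, and the curves are straight. $\square$

## Appendix B: Proof of Theorem 2, Reduction to Three Terms

Let $(\phi,\mu)$ be correction-free and satisfy Assumption 2. Subtract an affine function so that $\phi$ attains the minimum value zero. Put $V(t)=\mu(\mathcal B(\theta,t))$ and $\phi_\varepsilon(x)=\varepsilon^p\phi(\varepsilon x)$. The conjugate of $\phi_\varepsilon$ is $\kappa_\varepsilon(\xi)=\varepsilon^p\kappa(\varepsilon^{-p-1}\xi)$.

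The limit $\alpha$ is positive and homogeneous of degree $-p$. Its conjugate $\kappa_0$ is homogeneous of degree $q=p/(p+1)<1$ on
$$\Xi_0=\{\xi:\langle\xi,z\rangle<0\text{ for all }z\in\overline K\setminus\{0\}\}.$$
By convexity, $d_{\phi_\varepsilon}\to d_\alpha$ locally uniformly, and $\kappa_\varepsilon\to\kappa_0$ on $\Xi_0$.

### Step 1: The base measure and a Lévy process

Cover a ball of radius $3$ for $\alpha$ by $N$ balls of radius $1/2$. For small $\varepsilon$, the concentric ball of radius $2$ for $\phi_\varepsilon$ is then covered by $N$ balls of radius $1$. Thus $V(2t)\le NV(t)$ for large $t$, and $C(\tau)=\int e^{-\tau t}dV(t)$ is finite for every $\tau>0$.

Let $X$ have law $e^{-\tau\phi}\mu/C(\tau)$ and put $Z_\tau=\tau X$. Lemma 1 gives
$$\mathbb E\,e^{\langle\xi,Z_\tau\rangle}=e^{\tau\kappa(\xi)}\qquad(\xi\in\nabla\phi(\chi)).$$
The tilted means fill $\tau\chi$, so the closed convex support of $Z_\tau$ is $\tau\overline\chi$. In particular, $\kappa$ and $\phi$ are analytic with positive definite Hessians.

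These are the laws of a Lévy process in $\overline K$. Its drift is zero because $\kappa(t\xi)=O(t^q)$ for $\xi\in\Xi_0$. Hence [12]
$$\kappa(\xi)=\int_{\overline K}(e^{\langle\xi,z\rangle}-1)\,\nu(dz).$$
The process is the sum of its jumps, so its support is the same at every positive time. Therefore $\chi=K$. For a fixed $\xi_0\in\Xi_0$ we also get
$$|\kappa(i\eta)|\le\int\min(2,|\eta||z|)\,\nu(dz)\le C|\kappa(|\eta|\xi_0)|\le C'(1+|\eta|)^q. \tag{9}$$

By the continuity theorem, $\kappa_0$ belongs to a stable process in $\overline K$, with Lévy measure $\nu_0$. Its tilted means fill $K$, so $\kappa_0''>0$. Vitali's theorem gives convergence of all derivatives of $\kappa_\varepsilon$, and hence of $\phi_\varepsilon$.

For $u\in C_c(\chi)$, Fubini's theorem gives, as $t\downarrow0$,
$$V(t)\int ur_\phi\,d\theta=\int\mu(dx)\int_{\{\theta:\,d_\phi(x,\theta)\le t\}}ur_\phi\,d\theta=\omega_d(2t)^{d/2}\Big(\int u\,d\mu+o(1)\Big).$$
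Thus $\mu$ is a multiple of $r_\phi\,dx$, and we take the multiple to be one. Next, for fixed $t$,
$$V(t)=\varepsilon^{-pd/2}\int_{\{d_{\phi_\varepsilon}(x,\theta)\le\varepsilon^pt\}}r_{\phi_\varepsilon}\,dx\longrightarrow\omega_d(2t)^{d/2}\qquad(\varepsilon\downarrow0).$$
So $\phi$ is exact and $C(\tau)=(2\pi/\tau)^{d/2}$. The density of $Z_\tau$ is
$$P_\tau(z)=(2\pi)^{-d/2}R(\tau,z)e^{-\Phi(\tau,z)},\qquad \Phi=\tau\phi(z/\tau),\qquad R=\sqrt{\det\Phi_{zz}}. \tag{10}$$
The same formula applies to each $\phi_\varepsilon$.

### Step 2: The generator is algebraic

Let $F$ be a polynomial of degree at most $n$ in $d+1$ variables. For a multi-index $k$,
$$\int x^k\phi^je^{-\tau\phi}d\mu=(-\partial_\tau)^j\Big[C(\tau)\tau^{-|k|}\,\partial_\xi^ke^{\tau\kappa}\big|_{\xi=0}\Big].$$
Hence $\mathbb E[F(X,\phi(X))^2]$ is a polynomial in $1/\tau$ of degree at most $2n$. If $F(x,\phi(x))$ vanishes to order $2n+1$ at the minimizer of $\phi$, this expectation is $O(\tau^{-2n-1})$ and so is zero. A nonzero such $F$ exists once $\binom{n+d+1}{d+1}>\binom{2n+d}{d}$. Thus $F(x,\phi(x))\equiv0$ for some $F\neq0$.

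### Step 3: $\Phi$ and $R$ are polynomials in $\tau$

Fix $z\in K$ and define
$$k_n(y)=\prod_j\frac{\sin ny_j}{\pi y_j}\Big(\frac{\sin y_j}{y_j}\Big)^n,\qquad G_n(\tau)=\int k_n(y)P_\tau(z+y)\,dy .$$
The Fourier transform of $k_n$ is bounded by one and supported in $[-2n,2n]^d$. By (9), $G_n$ is entire and $|G_n(\tau)|\le Cn^de^{Cn^q|\tau|}$.

We claim that $G_n(\tau)=P_\tau(z)+O(e^{-cn})$ uniformly for $\tau\in[1,2]$, with some $c>0$. Choose $\delta$ so that $P_\tau(z+y)$ is holomorphic and uniformly bounded for $|y_j|\le\delta$. The contribution from outside $[-\delta,\delta]^d$ is exponentially small.

Inside this cube, treat one variable at a time. Split $\sin ny$ into two exponentials and move the contours to the upper and lower semicircles of radius $\delta$. The residue at zero gives the value at $y=0$. The arcs are exponentially small because, on the respective arcs,
$$\Big|e^{\pm iy}\frac{\sin y}{y}\Big|=\Big|\int_0^1e^{\pm2iys}ds\Big|<1 .$$
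This proves the claim.

Apply the two-constants theorem to $G_{n+1}-G_n$ in a large disc slit along $[1,2]$. Since $q<1$, the differences are exponentially small on every compact set. Hence $\tau\mapsto P_\tau(z)$ extends to an entire function.

By (10), $e^{-\Phi(\tau,z)}=2^{d/2}P_{2\tau}(2z)/P_\tau(z)$ is meromorphic in $\tau$. For generic $z$, Step 2 shows that $\Phi(\cdot,z)$ is algebraic, so it has no logarithmic singularity. Therefore $e^{-\Phi}$ has no zeros or poles, and $\Phi$ is entire and algebraic, that is, a polynomial.

Since $\Phi\sim\tau^{p+1}\alpha(z)$, the degree is $p+1$, and $p$ is a positive integer. Continuity extends this to all $z$. Finally, $R$ is entire by (10) and $R^2$ is a polynomial, so $R$ is a polynomial.

### Step 4: The exponent and the domain

Let $\varepsilon\downarrow0$ in (10) for $\phi_\varepsilon$. On compact subsets of $K$, the density of the stable process is $O(\tau^{(p+1)d/2})$ as $\tau\downarrow0$.

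Suppose that $k$ points of $\operatorname{supp}\nu_0$ have their sum in $K$. By making $k$ such jumps, the process lies near that sum at time $\tau$ with probability at least $c\tau^k$. Thus
$$k\ge(p+1)d/2\ge d .$$
The support of $\nu_0$ is invariant under dilations, and the convex cone it generates contains $\nabla\kappa_0(\Xi_0)=K$. Carathéodory's theorem allows $k\le d$. Hence $p=1$, and no positive combination of fewer than $d$ support points lies in $K$.

Choose a basis $z_1,\dots,z_d$ in the support, and let $v=\sum_i v_iz_i$ be any nonzero support point. Consider
$$\sum_{v_i>0}v_iz_i+\sum_{v_i=0}z_i=v+\sum_{v_i<0}|v_i|z_i+\sum_{v_i=0}z_i .$$
Averaging the two sides shows that this point lies in $K$. Each side must therefore have at least $d$ terms. So no $v_i$ is negative and only one is positive.

The support thus consists of $d$ rays. In suitable linear coordinates,
$$\chi=\mathbb R_{++}^d,\qquad \kappa_0=-2\sum_j\sqrt{-\xi_j},\qquad \alpha=\sum_j1/x_j .$$
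By Step 3,
$$\phi_\varepsilon=\alpha+\varepsilon\beta+\varepsilon^2\gamma ,$$
where $\beta$ and $\gamma$ are homogeneous of degrees $0$ and $1$, and $\det\phi_\varepsilon''$ is the square of a polynomial in $\varepsilon$. Both $\beta$ and $\gamma$ are analytic and algebraic on the orthant, hence semialgebraic [13, §8.1].

### Step 5: At most three coordinates interact

Say that a function has *order at most $k$* if it is a sum of semialgebraic functions of at most $k$ coordinates each. Write $\partial_S=\prod_{j\in S}\partial_j$ and $z^S=\prod_{j\in S}z_j$. An analytic semialgebraic $h$ on the orthant has order at most $k$ if $\partial_Sh=0$ whenever $|S|=k+1$. This follows by expanding $h$ in differences based at $(1,\dots,1)$.

The function $\kappa_\varepsilon$ is analytic in $\varepsilon$ at zero. We show by induction on $k=|S|$ that $\partial_S\kappa_\varepsilon=O(\varepsilon^{k-1})$. The case $k=1$ is trivial.

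Let $\nu_\varepsilon$ be the Lévy measure of $\kappa_\varepsilon$, so that $\partial_S\kappa_\varepsilon$ is the Laplace transform of $z^S\nu_\varepsilon$. By induction, $\varepsilon^{2-k}z^{S\setminus\{i\}}\nu_\varepsilon$ converges vaguely for each $i\in S$, along with its Laplace transform. Multiplying by $z_i$ shows that $\varepsilon^{2-k}z^S\nu_\varepsilon$ converges in the same sense to a measure $\sigma$ with no mass on $\{z_i=0\}$, $i\in S$.

Let $Q_\varepsilon$ be the law with transform $e^{\varepsilon\kappa_\varepsilon}$. It tends to the point mass at zero, and by (10) its density is $O(\varepsilon^d)$ on compact subsets of the open orthant. Differentiate $e^{\varepsilon\kappa_\varepsilon}$ once in every variable. All resulting terms are transforms of positive measures, and keeping one of them gives
$$z_1\cdots z_d\,Q_\varepsilon\ \ge\ \varepsilon^{d-1}\,Q_\varepsilon*(\varepsilon^{2-k}z^S\nu_\varepsilon)*\mathop{\ast}_{j\notin S}(z_j\nu_\varepsilon).$$

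Divide by $\varepsilon^{d-1}$ and pass to the limit. The convolution of $\sigma$ with the measures $z_j\nu_0$, $j\notin S$, has no mass on the open orthant. Each $z_j\nu_0$ is a nonzero measure on the open $j$th half-axis, so $\sigma=0$. Analyticity in $\varepsilon$ completes the induction.

With $x_j=(-\xi_j)^{-1/2}$,
$$\kappa_\varepsilon=\kappa_0-\varepsilon\beta-\varepsilon^2\Big(\gamma-\frac14\sum_jx_j^3(\partial_j\beta)^2\Big)+O(\varepsilon^3).$$
Hence $\beta$ has order at most two, and then $\gamma$ has order at most three.

## Appendix C: Proof of Theorem 2, Determination of the Terms

Here $\alpha=\sum_j1/x_j$ and $\alpha_S=\sum_{j\in S}1/x_j$. Functions are real and semialgebraic, and identities are understood at generic points.

Near a generic point of the face $x_1=0$, such a function has a convergent Puiseux expansion in $x_1$, with analytic semialgebraic coefficients in the other variables $x'$ [14]. Let $\Pi_1h$ be the constant coefficient, and define $\Pi_j$ likewise. If $h$ has order at most $k$, then:

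- its nonconstant coefficients have order at most $k-1$;
- $\Pi_1h$ has order at most $k$;
- $\partial_S\Pi_1h=\partial_Sh$ whenever $|S|=k$ and $1\notin S$.

Call $(\beta,\gamma)$ *admissible* if $\alpha+\varepsilon\beta+\varepsilon^2\gamma$ is exact for all $\varepsilon$ and its Hessian determinant is the square of a polynomial in $\varepsilon$. Let $\mathcal A$ be the class of admissible pairs that are homogeneous of degrees $0,1$ and have orders at most $2,3$. The pair from Appendix B belongs to $\mathcal A$.

Linearizing the right side of (6) at $\alpha$ gives $\frac34\Lambda$, where
$$\Lambda=\sum_{i\ne j}x_i^3x_j^3\partial_i^2\partial_j^2+\sum_jx_j^2\,\partial_j^2\,x_j^4\,\partial_j^2 . \tag{11}$$
Thus $\Lambda\beta=0$ for an admissible pair. If two admissible pairs have the same $\beta$, the difference of their second components is annihilated by $\Lambda$.

### Step 1: Restriction to a face

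**Lemma 5.** Let $(\beta,\gamma)$ be admissible. Suppose that, as $x_1\downarrow0$,
$$\beta=\frac{2b(x')}{x_1}+\beta_0+o(1),\qquad \gamma=\frac{b(x')^2}{x_1}+x_1^{-e}(\gamma_e+o(1)),$$
with $b$ linear and $e\ge0$. Then $(\beta_0,\gamma_0)$ is admissible if $e=0$, and $(0,\gamma_e)$ is admissible if $e>0$.

*Proof.* Replace $\varepsilon$ by $\varepsilon\delta^{e/2}$, put $\ell=1+\varepsilon\delta^{e/2}b$, and make the affine substitution $x_1=\delta\ell+\delta^{3/2}y$. Then
$$\ell^2/x_1=\ell/\delta-y/\sqrt\delta+y^2/\ell+o(1).$$
After the affine terms are removed, the function converges as $\delta\downarrow0$ to $y^2/\ell_0+\psi(x')$. Here $\ell_0=\lim\ell$, and $\psi$ is the function associated with the asserted pair.

The limit is exact, and its Hessian determinant is $(2/\ell_0)\det\psi''$. Integrating out the Gaussian variable $y$, at a base point with $y=0$, shows that $\psi$ is exact.

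The same computation gives $x_1^3\det\phi''_{\varepsilon x_1^{e/2}}\to2\ell_0^2\det\psi''$. A limit of squares of polynomials of bounded degree is a square. Hence $\det\psi''$ is a square. $\square$

**Lemma 6.** If $(\beta,\gamma)\in\mathcal A$, then $(\Pi_j\beta,\Pi_j\gamma)\in\mathcal A$.

*Proof.* Let $h$ have order at most two and degree $m\ge0$, with $\Lambda h=0$. Suppose its leading term is $x_1^{-e}h_e$ with $e>0$. Then $h_e=\sum_kC_kx_k^{m+e}$. The terms of $\Lambda$ involving $x_1$ raise its exponent, so $h_e$ is annihilated by $\Lambda$ in the remaining variables. Since
$$\Lambda x^s=(s-1)s(s+1)(s+2)x^{s+2},$$
we must have $m+e=1$.

Apply this to $\beta$, subtract the resulting term $2b/x_1$, which $\Lambda$ annihilates, and apply it again. This gives the expansion of $\beta$ required in Lemma 5.

If $\gamma-b^2/x_1$ had a pole, Lemma 5 would give an admissible pair $(0,h)$ with $h\ne0$ of order at most two and degree $m>1$. Then $\Lambda h=0$, and by the first paragraph $h$ has no poles at faces. The same holds for its restrictions.

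Lemma 5 therefore lets us restrict $h$ to any two coordinates $j,k$ without changing $\partial_j\partial_kh$. There, $\det(I+\varepsilon^2(\alpha'')^{-1}h'')$ is a square. The two eigenvalues of $h''$ relative to $\alpha''$ must be equal, so $\partial_j\partial_kh=0$.

Thus $h$ is locally $\sum_kC_kx_k^m$, which is also true if $h$ has only one variable. Now $\Lambda h=0$ forces $h=0$, a contradiction. Lemma 5 therefore applies with $e=0$. $\square$

### Step 2: Planes through a root

Let $(\beta,\gamma)\in\mathcal A$ and $\Phi(\tau,z)=\tau^2\alpha+\tau\beta+\gamma$. Allow $\tau$ to be complex and $z$ to lie in a complex neighborhood of a generic real point.

The full Hessian of $\Phi$ annihilates $(\tau,z)$. A complement of this vector is spanned by the $\tau$-axis and $H_z=\nabla\alpha(z)^\perp$. Eliminating the entry $\Phi_{\tau\tau}=2\alpha$ leaves the form
$$M(\tau)=\Big(\tau^2\alpha''+\tau\beta''+\gamma''-\frac{\nabla\beta\nabla\beta^{\rm T}}{2\alpha}\Big)\Big|_{H_z},$$
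which we write in an $\alpha''$-orthonormal basis. We have $\det\Phi_{zz}=\tau^2\det\alpha''\det M$. Hence $\det M=\sigma(\tau)^2$ for a monic polynomial $\sigma$.

Suppose that $M$ has corank one at a root $\tau_*(z)$. Near a generic $z$, the root is holomorphic and has constant multiplicity. Choose a real vector $b$ with $\tau_*\ne\langle b,z\rangle$.

The restriction of $\Phi$ to $\tau-\langle b,z\rangle=1$ is exact. This follows from Lemma 2 with one block near the origin, and then from continuation along complex rays. Apply Lemma 4 to this restriction and use homogeneity.

We obtain a two-dimensional subspace through $(\tau_*,z)$ on which $\nabla\Phi$ is locally constant. It does not contain the $\tau$-axis, since $\Phi_{\tau\tau}\neq0$. So it is a graph $\tau=-\rho(x)$ over a complex plane $L\ni z$, with $\rho$ linear. Constancy of $\Phi_\tau$ and Euler's identity give
$$\beta=2\rho\alpha+\text{constant},\qquad \gamma=\rho^2\alpha+\text{linear}\qquad\text{on }L. \tag{12}$$

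For a real matrix $B$ with zero diagonal, write $B_j(x)=\sum_kB_{jk}x_k$ and
$$\beta_B=2\sum_j\frac{B_j}{x_j},\qquad \gamma_B=\sum_j\frac{B_j^2}{x_j},\qquad \Phi_B=\sum_j\frac{(\tau+B_j)^2}{x_j}.$$
The pair $(\beta_B,\gamma_B)$ belongs to $\mathcal A$ by Lemmas 2 and 3.

In two variables, $M$ is a scalar, its root is real, and $L$ is the whole space. So (12) says that every pair in $\mathcal A$ is locally $(\beta_B,\gamma_B)$ up to affine terms.

Return to the analytic pair of Appendix B, and restrict it to each pair of coordinates by Lemma 6. We obtain a matrix $B$ with $\partial_j\partial_k(\beta-\beta_B)=0$ for $j\ne k$, first locally and then everywhere by analyticity. An algebraic function of degree zero and order at most one is constant. After discarding this constant,
$$\beta=\beta_B,\qquad \gamma=\gamma_B+h .$$
The function $h$ has degree one, and its restriction to any two coordinates is locally linear.

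### Step 3: Three coordinates

**Lemma 7.** If $(\beta_B,\gamma_B+h)\in\mathcal A$ in three variables, then locally $h=-c/\alpha+\text{linear}$. Moreover, $c=0$ unless $B_{ik}=B_{jk}$ whenever $\{i,j,k\}=\{1,2,3\}$.

*Proof.* Write $M=m(\tau)I+N(\tau)$, where $N=\tau N_1+N_0$ is trace-free, and put $|N|^2=-\det N$. Then $(m-\sigma)(m+\sigma)=|N|^2$. Both $m$ and $\sigma$ are monic quadratics, so
$$m-\sigma=|N_1|^2/2. \tag{13}$$
The matrix $M_B$ of $\Phi_B$ has the same $N_1$, and $M-M_B=h''|_{H_z}$.

*Case 1: $N_1\equiv0$.* Then $|N|^2=0$, so the real symmetric matrices $M$ and $M_B$ are scalar. Since $h''z=0$, we obtain $h''=-c(z)(1/\alpha)''$. Symmetry of third derivatives makes every column of $(1/\alpha)''$ parallel to $\nabla c$. This matrix has rank two, so $c$ is constant.

Also, $\beta''$ is proportional to $\alpha''$ on $H_z$. At the vector $(z_1^2,-z_2^2,0)$ their ratio is
$$2(B_{12}z_2+B_{21}z_1)+2z_3\frac{B_{13}z_1+B_{23}z_2}{z_1+z_2}.$$
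It equals the corresponding expression for the pair $(1,3)$, which has no pole on $z_1+z_2=0$. Hence $B_{13}=B_{23}$, and likewise for the other pairs.

*Case 2: $N_1\not\equiv0$.* By (13), at any root $\tau_*$ we have $\operatorname{tr}M=|N_1|^2$, which is generically nonzero. The corank is therefore one, and (12) shows that $\sum_j(B_j-\rho)/x_j$ is constant on $L$. We claim that each summand is constant.

If $L$ contains no coordinate axis, the three denominators are pairwise nonproportional on $L$, and the claim follows. Otherwise, since $L$ depends analytically on $z$, we may assume $L=\operatorname{span}(z,e_3)$ for all nearby $z$. The third summand is then constant, and cancellation of the remaining pole gives
$$\frac{B_{13}-\rho(e_3)}{z_1}+\frac{B_{23}-\rho(e_3)}{z_2}=0 .$$

By (12), $h=-\sum_j(B_j-\rho)^2/x_j+\text{linear}$ on $L$. Hence
$$\partial_3^2h=-\frac{2(B_{13}-B_{23})^2}{x_1+x_2}.$$
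Thus $h$ is quadratic in $x_3$, and the coefficient of $x_3^4$ in $\Lambda h$ is $-24(B_{13}-B_{23})^2/(x_1+x_2)$. Since $\Lambda h=0$, we get $B_{13}=B_{23}=\rho(e_3)$. This proves the claim.

The gradient of $\Phi_B$ depends only on the ratios $(\tau+B_j)/x_j$. It is therefore constant on the graph over $L$, as is $\nabla\Phi$. So both $M_B(\tau_*)$ and $h''|_{H_z}$ are singular.

By (13), $M(\tau_*)$ and $M_B(\tau_*)$ have the same trace. Thus $h''|_{H_z}$ is a real symmetric $2\times2$ matrix with zero trace and zero determinant, and $h''=0$. $\square$

Apply Lemmas 6 and 7 to each triple $S$ of the original coordinates. By analyticity, there are constants $c_S$ with $\partial_Sh=-c_S\partial_S(1/\alpha_S)$ everywhere. Hence $h^*=h+\sum_{|S|=3}c_S/\alpha_S$ has order at most two.

Since $\Pi_j(1/\alpha_S)=0$ for $j\in S$, the restrictions of $h^*$ to two coordinates agree with those of $h$ and are locally linear. All mixed second derivatives of $h^*$ therefore vanish, and homogeneity makes $h^*$ linear. Up to affine terms,
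$$\phi_\varepsilon=\sum_j\frac{(1+\varepsilon B_j)^2}{x_j}-\varepsilon^2\sum_{|S|=3}\frac{c_S}{\alpha_S}. \tag{14}$$
This includes $d\le2$, where there are no triples.

### Step 4: The blocks are disjoint and have a common link

Suppose that $c_S\ne0$, say $S=\{1,2,3\}$, and put $a_j=1/x_j$. Changing a diagonal entry of $B$ changes (14) only by an affine function. By Lemma 7 we may therefore assume that the rows indexed by $S$ agree on the columns in $S$.

The ratio $\det\phi_\varepsilon''/\det\alpha''$ is the square of a polynomial in $\varepsilon$ with constant term one. The coefficients of that polynomial are rational in $x$. So the ratio has even pole order along the complex hypersurface $\alpha_S=0$.

The matrix $(1/\alpha_S)''$ annihilates $W=\operatorname{span}(x_S,\,e_k:k\notin S)$. Its entries are $O(\alpha_S^{-3})$, and its minor on $e_1,e_2$ is $4a_1^3a_2^3a_3/\alpha_S^5$.

Let $\psi$ be (14) without the term $c_S/\alpha_S$. In the basis $e_1,e_2,x_S,e_k$, the coefficient of $\alpha_S^{-5}$ in the Hessian determinant is a nonzero multiple of $\det(\psi''|_W)$. Since five is odd,
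$$\det(\psi''|_W)=0\qquad\text{on }\alpha_S=0. \tag{15}$$

Parametrize $W$ by $tx_S+x'$, where $x'$ has coordinates outside $S$. On this space $\alpha_S$ vanishes identically. The coefficient of $\varepsilon$ in (15) gives
$$0=\partial_t^2\beta\big|_{t=1}=4\sum_{k\notin S}x_k\sum_{j\in S}B_{jk}a_j\qquad\text{whenever }\sum_{j\in S}a_j=0 .$$
So the three rows agree on all columns. Call their common value $b_S$.

On $W$, the first sum in (14) now consists of $d-3$ terms with Hessians of rank at most one, while $\dim W=d-2$. Its Hessian determinant vanishes. The coefficient of $\varepsilon^2$ in (15) therefore gives
$$0=\partial_t^2\sum_{T\ne S}\frac{c_T}{\alpha_T}\bigg|_{t=1}=-2\sum_{T\ne S}c_T\frac{\alpha_{S\cap T}\,\alpha_{T\setminus S}}{\alpha_T^3}\qquad\text{on }\alpha_S=0 .$$

As linear forms in $a$, the $\alpha_T$ with $T\ne S$ are pairwise nonproportional modulo $\alpha_S$. Their poles cannot cancel, so $c_T=0$ whenever $T\neq S$ meets $S$. The triples with $c_S\ne0$, together with the remaining singletons, thus form a partition, and $\phi$ has the form (3) with real parameters.

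### Step 5: The parameter range

For a singleton $S=\{k\}$ we may take $b_{Sk}=0$. Suppose that some other $b_{Sk}$ is negative, and choose $j\in S\setminus\{k\}$. Then $\ell_S$ vanishes at a point with $x_j=0$ and all other coordinates positive. As this point is approached along $e_j$, the function $\phi$ stays bounded, which is impossible for a barrier. Hence $b_S\ge0$.

Step 1 of Appendix B gave $\phi''>0$, which is equivalent to (2) by the proof of Theorem 1. That step also showed that $\mu$ is a multiple of $r_\phi\,dx=2^{d/2}w\,dx$. This completes the proof of Theorem 2. $\square$
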